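# Minimax Misclassification Rates of Online SVM Classification Based on Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online support vector machine (SVM) classification from $T$ samples of a uniformly ergodic Markov chain (u.e.M.c.). Existing bounds divide $T$ by the mixing time $\tau$. We show that the leading term of the misclassification error depends instead on a label memory $\sigma$, which never exceeds $6\tau$ and equals one for conditionally independent labels. Suppose that the regularization error is $O(\lambda^\beta)$. For reversible chains, the last iterate of the online SVM with truncated steps has expected excess misclassification error $O((\sigma/T)^{\beta/(1+\beta)}+(\tau/T)^\beta)$. For other chains, the second term carries a logarithm. The untruncated algorithm attains the same bound at its last iterate when $\beta=1$, and at a random iterate for every $\beta$. A minimax lower bound matches both terms. We also prove that no such bound holds for the hinge risk.**

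***Index Terms*—Last iterate, Markov sampling, minimax rate, misclassification error, mixing time, online SVM classification.**

## I. Introduction

An online SVM reads each sample once and updates its classifier immediately, which makes it suitable for long data streams. Its behavior on independent identically distributed (i.i.d.) samples is well understood. Ying and Zhou [2] and Ye and Zhou [3] obtained learning rates for the regularized algorithm. When the regularization error is $O(\lambda^\beta)$, Lin and Zhou [4] obtained the rate $T^{-\beta/(1+\beta)}$, up to a logarithm, for the unregularized algorithm. Cesari and Colomboni [5] recently proved last-iterate bounds without a logarithm for constant step sizes, with constants that depend on the dimension.

Data streams are seldom independent, and many authors have relaxed this assumption. Smale and Zhou [6] treated online regression with Markov sampling. Xu *et al.* [1] stated a polynomial bound on the excess misclassification error of the online SVM with u.e.M.c. samples, and derived from it the rate $T^{-1/4+\epsilon}$. Agarwal and Duchi [7] and Duchi *et al.* [8] bounded the excess convex risk of averaged iterates in a ball of radius $R$ by $R\sqrt{\tau/T}$, up to logarithms, where $\tau$ is the mixing time. See [9] for recent work in this direction. Optimizing over $R$ gives $(\tau/T)^{\beta/(1+\beta)}$, up to logarithms, and this is the best rate we know of in the setting of [1]. Shihab *et al.* [10] gave a classification lower bound of order $\sqrt{\tau/T}$ for a class of reversible chains.

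For the square loss, more is known. Nagaraj *et al.* [11] showed that the cost of dependence varies with the noise model. Ziemann and Tu [12] and Ziemann *et al.* [13] moved the mixing time into higher-order terms for empirical risk minimization. Their arguments use the curvature of the square loss, which the hinge loss lacks.

In this paper, we determine what dependence costs an online SVM in misclassification error. We separate the time $\tau$ that the chain needs to mix from the time $\sigma$ over which its label noise remains predictable. For reversible chains, we prove that the minimax rate is

$$\Big(\frac{\sigma}{T}\Big)^{\frac{\beta}{1+\beta}}+\Big(\frac{\tau}{T}\Big)^{\beta}.$$

The same holds for all u.e.M.c., up to a logarithm in the second term. Our bound is never of larger order than $(\tau/T)^{\beta/(1+\beta)}$, and it can be polynomially smaller. For example, if the chain is reversible, the labels are conditionally independent, $\beta=1$, and $\tau=\sqrt T$, the earlier bounds give $T^{-1/4}$ and ours gives $T^{-1/2}$. The excess hinge risk can really be of order $T^{-1/4}$ in this case, so the usual comparison between the two risks cannot give our result.

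Section II defines the algorithms and the time scales. Section III states the upper and lower bounds. Section IV gives an algorithm that needs no knowledge of $\beta$, $\sigma$, or $\tau$, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Online SVM Classification Algorithm

Let $\mathcal X$ be a compact metric space and $\mathcal Z=\mathcal X\times\{-1,1\}$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|)$, and write $K_x=K(x,\cdot)$. We rescale $K$ so that $K(x,x)\le1$. Then $\|f\|_\infty\le\|f\|$ on $\mathcal H_K$. The hinge loss at $z=(x,y)$ is $\ell(f,z)=(1-yf(x))_+$, and $\operatorname{sgn}(0)=1$.

*Definition 1:* Fix a step size $\eta>0$ and put $a_t=2/(t+3)$. The *online SVM* is given by $f_1=0$ and

$$f_{t+1}=(1-a_t)f_t+\eta\,\mathbf 1\{y_tf_t(x_t)\le1\}\,y_tK_{x_t}.\tag{1}$$

The *truncated online SVM* is given by $g_1=0$ and

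$$g_{t+1}=(1-a_t)g_t+\min\{\eta,\ell(g_t,z_t)\}\,y_tK_{x_t}.\tag{2}$$

Recursion (1) is the algorithm of [1, eq. (6)] with $\eta_t=\eta$ and $\lambda_t=a_t/\eta$. Recursion (2) differs from it only when the margin lies in $(1-\eta,1]$. The truncation is that of the passive-aggressive algorithm of Crammer *et al.* [14].

### B. Uniformly Ergodic Markov Chains

Let $z_t=(x_t,y_t)$, $t\ge1$, be a time-homogeneous Markov chain on a Borel subset of $\mathcal Z$, with transition kernel $P$ and stationary distribution $\Pi$. The initial distribution is arbitrary. Suprema over $z$ run over the state space, and $\mathcal F_t$ is the σ-field generated by $z_1,\dots,z_t$. Let $\Pi_X$ be the marginal of $\Pi$ on $\mathcal X$, and fix a version $f_\Pi:\mathcal X\to[-1,1]$ of $E_\Pi[y\mid x]$.

*Definition 2:* Put $d(0)=1$ and $d(k)=\sup_z d_{\rm TV}(P^k(z,\cdot),\Pi)$ for $k\ge1$. The chain is *uniformly ergodic* if $d(k)\to0$. Its *mixing time* is $\tau=\min\{k:d(k)\le1/4\}$.

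The sequence $d$ is nonincreasing and satisfies $d(j+k)\le2d(j)d(k)$ [15, Prop. 3]. Hence

$$d(j\tau)\le2^{-j-1}\quad(j\ge1),\qquad\sum_{k\ge0}d(k)\le\frac{3\tau}2.\tag{3}$$

In particular, this is the class of chains considered in [1].

*Definition 3:* The *label memory* is $\sigma=1+\sum_{k\ge1}\psi(k)$, where

$$\psi(k)=\sup_z\ \sup_{|\varphi|\le1}\Big|\int\big(y'-f_\Pi(x')\big)\varphi(x')\,P^k(z,dz')\Big|$$

and $\varphi$ ranges over measurable functions on $\mathcal X$.

*Remark 1:* If $E[y_{t+1}\mid x_{t+1},z_t]=f_\Pi(x_{t+1})$ from every state, then $\sigma=1$, however slowly the inputs mix. This covers labels drawn independently given the inputs, as well as labels that are functions of the inputs.

*Definition 4:* For $T\ge\tau$, the *delay* $m$ is the least integer $m\ge\tau$ such that

$$\int\varphi\,d\Pi_X\le2\int\varphi(x')\,P^m(z,dz')+\frac\tau T\tag{4}$$

for every state $z$ and every measurable $\varphi:\mathcal X\to[0,1]$.

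These definitions impose no assumption beyond uniform ergodicity, as the next lemma shows.

*Lemma 1:* Every u.e.M.c. satisfies $\sigma\le6\tau$ and $m\le\tau\lceil\log_2(2T/\tau)\rceil\le2T$. If the chain is reversible, then $m\le2\tau$.

Lemma 1 is proved in Appendix A.

## III. Estimating Misclassification Error

The misclassification error of a classifier $c$ is $\mathcal R(c)=\Pi\{c(x)\ne y\}$. It is minimized by $f_c=\operatorname{sgn}(f_\Pi)$. We wish to bound

$$\operatorname{Err}(f):=\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int|f_\Pi|\,\mathbf 1\{\operatorname{sgn}f\ne f_c\}\,d\Pi_X.$$

*Definition 5:* With $\mathcal E(f)=\int\ell(f,z)\,d\Pi$, the *regularization error* is

$$\mathcal D(\lambda)=\inf_{h\in\mathcal H_K}\Big\{\mathcal E(h)-\mathcal E(f_c)+\frac\lambda2\|h\|^2\Big\}.$$

For explicit rates we use the assumption of [1]: for some $\mathcal D_0>0$ and $0<\beta\le1$,

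$$\mathcal D(\lambda)\le\mathcal D_0\lambda^\beta\qquad\text{for all }\lambda>0.\tag{5}$$

Define the conditional excess hinge loss of a prediction $u\in\mathbb R$ at $x$ by

$$\Gamma(u,x)=\frac{1+f_\Pi(x)}2(1-u)_++\frac{1-f_\Pi(x)}2(1+u)_+-\big(1-|f_\Pi(x)|\big).$$

Then $\mathcal E(f)-\mathcal E(f_c)=\int\Gamma(f(x),x)\,d\Pi_X$. Checking the ranges $u<-1$, $|u|\le1$, and $u>1$ gives

$$\Gamma(u,x)\ge|f_\Pi(x)|\,\big(1-uf_c(x)\big)_+\ge0.\tag{6}$$

This is the pointwise form of Zhang's comparison inequality $\operatorname{Err}(f)\le\mathcal E(f)-\mathcal E(f_c)$ [16].

We apply (6) along the trajectory of the chain. Let $\{v_t\}$ denote either $\{f_t\}$ or $\{g_t\}$, and put

$$L_t=E\,\Gamma(v_t(x_t),x_t)\ge0.$$

For a stationary chain, the following recursion for $L_t$ involves $\sigma$ but not $\tau$.

*Proposition 1:* Let $h\in\mathcal H_K$, $A=\mathcal E(h)-\mathcal E(f_c)$, and $u_t=E\|v_t-h\|^2$. Let $\rho_t$ be the total variation distance between the law of $z_t$ and $\Pi$. Then

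$$u_{t+1}+2\eta L_t\le(1-a_t)u_t+a_t\|h\|^2+2\eta\big\{A+2\sigma\eta+(2+\|h\|)\rho_t\big\}.\tag{7}$$

To return from the trajectory to $\Pi$, we use the margin error

$$\mathcal M_s(f)=\int|f_\Pi|\,\mathbf 1\{ff_c\le s\}\,d\Pi_X.$$

It satisfies

$$\operatorname{Err}(f)\le\mathcal M_s(g)\qquad\text{whenever }\|f-g\|\le s.\tag{8}$$

*Proposition 2:* Let $T\ge\tau$ and $\eta\le1/(24m)$. If $n>m$, or if the chain is stationary, then

$$E\,\mathcal M_{1/2}(v_n)\le8L_n+\tau/T.$$

Both propositions are proved in Appendix A. Comparing an iterate with a delayed iterate is the method of [7] and [8], where the movement $O(m\eta)$ between them is added to the error. In Proposition 2, this movement only has to stay below the margin. The use of a margin to absorb perturbations is familiar from stability theory [17], and one-sided comparisons in the spirit of (4) are central to [12].

We can now state the main result.

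***Theorem 1:*** Let $\{z_t\}$ be a u.e.M.c. with any initial distribution. Let $T\ge\tau$ and $0<\eta\le1/(24m)$.

1) The last iterate of (2) satisfies

$$E\operatorname{Err}(g_{T+1})\le80\Big\{\mathcal D\Big(\frac1{\eta T}\Big)+\sigma\eta\Big\}+\frac{3\tau}T.\tag{9}$$

2) If also $\eta\le1/(5\sqrt T)$, then (9) holds for the last iterate $f_{T+1}$ of (1).

3) Let $N\in\{1,\dots,T\}$ be independent of the samples, with $\operatorname{Prob}\{N=t\}$ proportional to $(t+2)(t+3)$. Without the extra condition in 2),

$$E\operatorname{Err}(f_N)\le32\Big\{\mathcal D\Big(\frac1{\eta T}\Big)+\sigma\eta\Big\}+\frac{100m}T.$$

The proof is in Appendix B. Choosing the step size gives the learning rate.

*Proposition 3:* Assume (5) and $T\ge\tau$. Let $\eta\in[\eta_*/2,\eta_*]$, where

$$\eta_*=\frac1{24}\min\Big\{\sigma^{-\frac1{1+\beta}}T^{-\frac\beta{1+\beta}},\ \frac1m\Big\}.$$

Then, with an absolute constant $C$,

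$$E\operatorname{Err}(g_{T+1})\le C(1+\mathcal D_0)\Big\{\Big(\frac\sigma T\Big)^{\frac\beta{1+\beta}}+\Big(\frac mT\Big)^\beta\Big\}.\tag{10}$$

The same bound holds for $f_N$, and for $f_{T+1}$ when $\beta=1$.

*Proof:* We have

$$\frac1{\eta T}\le48\max\Big\{\Big(\frac\sigma T\Big)^{\frac1{1+\beta}},\frac mT\Big\},\qquad\sigma\eta\le\Big(\frac\sigma T\Big)^{\frac\beta{1+\beta}},\qquad\frac\tau T\le\frac mT\le2\Big(\frac mT\Big)^\beta.$$

When $\beta=1$, we also have $\eta\le1/(24\sqrt T)$. Now apply Theorem 1. ∎

By Lemma 1, the right side of (10) is $O((\tau/T)^{\beta/(1+\beta)})$ for every u.e.M.c., without a logarithm. For reversible chains, $m$ can be replaced by $\tau$. The resulting bound cannot be improved by any algorithm.

***Theorem 2:*** Let $0<\beta\le1$, and let $1\le\sigma_0\le\tau_0\le T$ be integers. There are a finite set $\mathcal X$ and a kernel with $K(x,x)=1$ that have the following property. For every possibly randomized learning rule $\hat f$ based on $z_1,\dots,z_T$, some stationary reversible u.e.M.c. with $\sigma\le\sigma_0$, $\tau\le\tau_0$, and $\mathcal D(\lambda)\le\lambda^\beta$ satisfies

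$$E\operatorname{Err}(\hat f)\ge\frac1{100}\Big\{\Big(\frac{\sigma_0}T\Big)^{\frac\beta{1+\beta}}+\Big(\frac{\tau_0}T\Big)^\beta\Big\}.$$

When $\tau_0=1$, the samples can be taken i.i.d.

Thus, over reversible chains with $\sigma=1$, the i.i.d. rate $T^{-\beta/(1+\beta)}$ is attainable if and only if $\tau=O(T^{\beta/(1+\beta)})$. The hinge risk behaves differently.

*Proposition 4:* Let $0<\beta\le1$, and let $1\le\tau_0\le T$ be integers. There are a kernel with $K(x,x)\le1$ and a stationary reversible u.e.M.c. with $\sigma=1$, $\tau\le\tau_0$, and $\mathcal D(\lambda)\le3\lambda^\beta$, such that

$$E\inf_{f\in\operatorname{span}\{K_{x_1},\dots,K_{x_T}\}}\{\mathcal E(f)-\mathcal E(f_c)\}\ge\frac1{100}\Big(\frac{\tau_0}T\Big)^{\frac\beta{1+\beta}}.$$

Theorem 2 and Proposition 4 are proved in Appendix C. The span in Proposition 4 contains the online iterates, their averages, and the batch SVM solution. Therefore, (10) cannot be obtained by bounding the excess hinge risk of any of these functions.

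*Remark 2:* We compare our results with [1, Th. 1]. For $\lambda_t=\lambda_1t^{-\gamma}$ and $\eta_t=\eta_1t^{-\alpha}$, that theorem states the bound $CT^{-\hat\theta}$, where $\hat\theta=\min\{2-3\gamma-2\alpha,\alpha-\gamma,2-2\gamma\}$ and $C$ does not depend on $\Pi$. Its proof takes $\beta=\mathcal D_0=1$.

The statement needs correction. The choice $\gamma=0.05$, $\alpha=0.65$ gives $\hat\theta=0.55$, which contradicts Theorem 2 already for i.i.d. samples. In that proof, $T^{-\hat\theta}$ bounds a squared norm. Restoring the square root and the regularization error leads to $T^{-\min\{\hat\theta/2,\gamma\}}$, which is at best $T^{-2/11}$. For $\beta=1$, Proposition 3 gives the last iterate of the same recursion, with our parameters, the rate $\sqrt{\sigma/T}+m/T$. None of our proofs uses a result of [1].

## IV. Online SVM Classification Without Prior Knowledge

The step size $\eta_*$ depends on unknown quantities. A hold-out choice removes this dependence and still keeps $\tau$ out of the leading term. For convenience, we use $2T$ samples.

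**Algorithm 1** Truncated Online SVM With Hold-Out Selection

- *Step 1:* Put $M=\lceil\log_2T\rceil+4$ and $\eta^{(j)}=2^{-j}/24$ for $0\le j<M$.
- *Step 2:* Run (2) on $z_1,\dots,z_T$ with each step size, obtaining $g^{(j)}_{T+1}$.
- *Step 3:* Count the mistakes of each $\operatorname{sgn}(g^{(j)}_{T+1})$ on $z_{T+1},\dots,z_{2T}$.
- *Step 4:* Output a candidate $\hat g$ with the fewest mistakes.

*Proposition 5:* For every u.e.M.c. that satisfies (5), and every $T\ge\tau$,

$$E\operatorname{Err}(\hat g)\le3C(1+\mathcal D_0)\Big\{\Big(\frac\sigma T\Big)^{\frac\beta{1+\beta}}+\Big(\frac mT\Big)^\beta\Big\}+8\sqrt{\frac{M\sigma}T}+\frac{14M\tau}T.$$

The proof is in Appendix D. If $\beta<1$ and $T/\tau\ge M^{(1+\beta)/(1-\beta)}$, the last two terms do not change the order of (10). In all other cases, they cost at most a factor $O(M)$.

## V. Conclusion

Dependence affects the misclassification error of online SVM classification through two time scales. The label memory $\sigma$ governs the averaging of label noise, and the mixing time $\tau$ governs the coverage of the input space. We obtained upper bounds for all u.e.M.c. and showed that they are minimax optimal, jointly in $T$, $\sigma$, and $\tau$, for reversible chains.

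Three questions remain open. We do not know whether the logarithm in $m$ is needed for nonreversible chains. For $\beta<1$, we have not shown that the untruncated last iterate always attains (10). Finally, our results concern a fixed transition kernel, so they do not cover samplers whose transitions depend on the current classifier, such as Algorithm 1 of [1].

## Appendix A

*Proof of Lemma 1:* The integrand in Definition 3 takes values in $[-2,2]$ and has $\Pi$-mean zero. Hence $\psi(k)\le4d(k)$, and (3) gives $\sigma\le6\tau$. Inequality (4) holds whenever $d(m)\le\tau/T$, so (3) also gives the general bound on $m$.

Suppose that the chain is reversible, and fix $z$. Let $q$ be the minimum of $1$ and the $\Pi$-density of the absolutely continuous part of $P^\tau(z,\cdot)$. Then $\int q\,d\Pi\ge3/4$, so $P^\tau q\ge1/2$ at every state. Since $P^\tau$ is self-adjoint on $L^2(\Pi)$, every bounded $\varphi\ge0$ satisfies

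$$P^{2\tau}\varphi(z)\ge\int q\,P^\tau\varphi\,d\Pi=\int\varphi\,P^\tau q\,d\Pi\ge\frac12\int\varphi\,d\Pi.$$

Thus (4) holds with $2\tau$ in place of $m$. ∎

*Proof of Proposition 1:* Both recursions have the form $v_{t+1}=(1-a_t)v_t+\eta\theta_ty_tK_{x_t}$ with $\theta_t\in[0,1]$. Put $p_t=1-y_tv_t(x_t)$. Since $p^2/\eta\ge p-\eta/4$ for all $p$, both satisfy

$$\theta_tp_t\ge(p_t)_+-\eta/4,\qquad\theta_tq\le q_+\quad(q\in\mathbb R).\tag{11}$$

For (1), we even have $\theta_tp_t=(p_t)_+$. Induction gives $\|v_t\|\le\eta(t+3)/3$, and therefore

$$\|v_{t+1}-v_t\|\le a_t\|v_t\|+\eta\le5\eta/3\le2\eta.\tag{12}$$

Expand

$$\|v_{t+1}-h\|^2=\|v_t-h\|^2+2\langle v_{t+1}-v_t,v_t-h\rangle+\|v_{t+1}-v_t\|^2.$$

The middle term has two parts. They satisfy

$$-2a_t\langle v_t,v_t-h\rangle\le a_t\|h\|^2-a_t\|v_t-h\|^2$$

and, by (11),

$$2\eta\theta_ty_t\big(v_t(x_t)-h(x_t)\big)\le2\eta\{\ell(h,z_t)-\ell(v_t,z_t)\}+\eta^2/2.$$

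Using (12) and $1/2+25/9\le4$, we obtain

$$\|v_{t+1}-h\|^2\le(1-a_t)\|v_t-h\|^2+a_t\|h\|^2+2\eta\{\ell(h,z_t)-\ell(v_t,z_t)\}+4\eta^2.\tag{13}$$

Put $\xi_t=y_t-f_\Pi(x_t)$ and $b(u)=\{(1+u)_+-(1-u)_+\}/2$. The function $b$ is 1-Lipschitz, $b(0)=0$, and

$$\ell(v_t,z_t)=1-|f_\Pi(x_t)|+\Gamma(v_t(x_t),x_t)-\xi_t\,b(v_t(x_t)).$$

Since $v_1=0$, we can write $b\circ v_t=\sum_{s<t}\varphi_s$ with $\varphi_s=b\circ v_{s+1}-b\circ v_s$. The function $\varphi_s$ is determined by $z_1,\dots,z_s$, and $|\varphi_s|\le2\eta$ by (12). Conditioning on $\mathcal F_s$ and using Definition 3 gives

$$\big|E[\xi_t\,b(v_t(x_t))]\big|\le\sum_{s<t}2\eta\,\psi(t-s)\le2\eta(\sigma-1).$$

Because $\mathcal E(f_c)=\int(1-|f_\Pi|)\,d\Pi_X$, it follows that

$$E\,\ell(v_t,z_t)\ge\mathcal E(f_c)-\rho_t+L_t-2\eta(\sigma-1).$$

Also, $E\,\ell(h,z_t)\le\mathcal E(h)+(1+\|h\|)\rho_t$. Taking expectations in (13) proves (7). ∎

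*Proof of Proposition 2:* Let $j=\max\{n-m,1\}$. By (12), $\|v_n-v_j\|\le2m\eta\le1/8$. Put $\varphi=|f_\Pi|\mathbf 1\{v_jf_c\le5/8\}$. Then $\mathcal M_{1/2}(v_n)\le\int\varphi\,d\Pi_X$.

If $n>m$, the function $\varphi$ is determined by $\mathcal F_j$, and $z_n$ has conditional law $P^m(z_j,\cdot)$. Hence (4) gives

$$E\int\varphi\,d\Pi_X\le2E\varphi(x_n)+\tau/T.$$

If $n\le m$ and the chain is stationary, the same inequality holds because $\varphi$ is deterministic and $x_n\sim\Pi_X$. Finally, (6) gives

$$\varphi(x_n)\le|f_\Pi(x_n)|\,\mathbf 1\{v_n(x_n)f_c(x_n)\le3/4\}\le4\Gamma(v_n(x_n),x_n).$$

Combining these inequalities proves the claim. ∎

## Appendix B

We first prove two deterministic lemmas. Write

$$\Phi_{a,z}(g)=(1-a)g+\min\{\eta,\ell(g,z)\}\,yK_x.$$

*Lemma 2:* For $0\le a\le1/2$, the map $\Phi_{a,z}$ is $(1-a)$-Lipschitz on $\mathcal H_K$.

*Proof:* Let $D=g-g'$. The function $u\mapsto\min\{\eta,(1-u)_+\}$ is nonincreasing and 1-Lipschitz. Hence, for some $c\in[0,1]$,

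$$\Phi_{a,z}(g)-\Phi_{a,z}(g')=(1-a)D-cD(x)K_x.$$

Its squared norm is at most $(1-a)^2\|D\|^2-c\{2(1-a)-c\}D(x)^2$, and $2(1-a)\ge1\ge c$. ∎

*Lemma 3:* On every sample sequence, $\|f_{T+1}-g_{T+1}\|^2\le3\eta^2T/2$.

*Proof:* Let $D_t=f_t-g_t$. Let $\theta$ and $\theta'$ be the coefficients $\theta_t$ of (1) and (2), and put $p=1-y_tf_t(x_t)$ and $q=1-y_tg_t(x_t)$. By (11) and $\theta p=p_+$,

$$(\theta-\theta')y_tD_t(x_t)=(\theta q-\theta'q)+(\theta'p-\theta p)\le\eta/4.$$

Since $D_{t+1}=(1-a_t)D_t+\eta(\theta-\theta')y_tK_{x_t}$, we get $\|D_{t+1}\|^2\le\|D_t\|^2+\eta^2/2+\eta^2$. Summing from $D_1=0$ proves the lemma. ∎

*Proof of Theorem 1:* The proof has four steps. Put $w_t=(t+1)(t+2)$, so that $w_{t+1}(1-a_t)=w_t$.

*Step 1: The loss at the last step of a stationary chain.* Suppose that $z_1\sim\Pi$, and consider (2). Fix $h\in\mathcal H_K$ and use the notation of Proposition 1. Put

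$$n=T+1,\qquad B=2\eta(A+2\sigma\eta),\qquad U=\|h\|^2+B(n+3)/3.$$

Here $\rho_t=0$, $L_t\ge0$, and $B\ge4\eta^2$. Induction in (7) gives $u_t\le\|h\|^2+B(t+3)/3$. Thus, for $t\le n$,

$$u_t\le U,\qquad(E\|g_t\|^2)^{1/2}\le2\sqrt U.\tag{14}$$

Run the algorithm a second time on the shifted samples:

$$g'_1=0,\qquad g'_{t+1}=\Phi_{a_t,z_{t+1}}(g'_t).$$

By stationarity, $g'_t$ has the same law as $g_t$. We compare $g'_t$ with $g_{t+1}$. This adapts to random maps the estimate of Sabach and Shtern [18] for consecutive iterates of Halpern's method [19].

The updates that produce $g_{t+2}$ and $g'_{t+1}$ both use $z_{t+1}$. By Lemma 2,

$$\|g_{t+2}-g'_{t+1}\|\le(1-a_{t+1})\|g_{t+1}-g'_t\|+(a_t-a_{t+1})\|g'_t\|.$$

Let $\delta_t=(E\|g_{t+1}-g'_t\|^2)^{1/2}$. Minkowski's inequality and (14) give, for $t<n$,

$$\delta_{t+1}\le\frac{t+2}{t+4}\,\delta_t+\frac{4\sqrt U}{(t+3)(t+4)}.$$

Since $\delta_1\le\eta\le\sqrt U/2$, induction yields $\delta_t\le4\sqrt U/(t+2)$ for $t\le n$.

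Now $u_n=E\|g'_n-h\|^2$, so $\sqrt{u_n}-\sqrt{u_{n+1}}\le\delta_n$. Consequently,

$$u_n-u_{n+1}\le2\sqrt{u_n}\,\delta_n\le\frac{8U}{n+2}.$$

Insert this into (7) at the single time $t=n$. As $(n+3)/(n+2)\le5/4$,

$$2\eta L_n\le\frac{8U}{n+2}+\frac{2\|h\|^2}{n+3}+B\le\frac{10\|h\|^2}T+\frac{13}3B.$$

Hence $L_n\le10\{A+\|h\|^2/(2\eta T)+\sigma\eta\}$. Taking the infimum over $h$ and applying Proposition 2, we obtain

$$E\,\mathcal M_{1/2}(g_{T+1})\le80\Big\{\mathcal D\Big(\frac1{\eta T}\Big)+\sigma\eta\Big\}+\frac\tau T.\tag{15}$$

*Step 2: An arbitrary initial distribution.* Let $k=\lfloor\sqrt{\tau T}\rfloor$, so that $\tau\le k\le T$. We couple $\{z_t\}$ with a stationary chain $\{\tilde z_t\}$. Couple the two states at time $k+1$ maximally, draw the two pasts from their conditional laws, and use the same later transitions when these states agree. The event $\Omega_0=\{z_t=\tilde z_t\text{ for all }t>k\}$ then satisfies, by (3),

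$$\operatorname{Prob}(\Omega_0^c)\le d(k)\le2^{-\sqrt{T/\tau}}\le2\tau/T.$$

Let $\{\tilde g_t\}$ be the run of (2) on $\{\tilde z_t\}$. Both $g_{k+1}$ and $\tilde g_{k+1}$ have norm at most $k\eta$. On $\Omega_0$, Lemma 2 gives

$$\|g_{T+1}-\tilde g_{T+1}\|\le\frac{w_{k+1}}{w_{T+1}}\,2k\eta\le\frac{3k}T\,2k\eta\le6\tau\eta\le\frac14.\tag{16}$$

By (8), $\operatorname{Err}(g_{T+1})\le\mathcal M_{1/2}(\tilde g_{T+1})$ on $\Omega_0$. Elsewhere, the error is at most one. Applying (15) to $\tilde g_{T+1}$ proves 1).

*Step 3: The untruncated last iterate.* If $\eta\le1/(5\sqrt T)$, Lemma 3 gives $\|f_{T+1}-g_{T+1}\|\le1/4$. With (16), we have $\|f_{T+1}-\tilde g_{T+1}\|\le1/2$ on $\Omega_0$. Thus (8) and (15) also prove 2).

*Step 4: The random iterate.* Apply (7) to (1), multiply by $w_{t+1}$, and sum over $t\le T$. The terms $w_tu_t$ telescope, $u_1=\|h\|^2$, and $w_{t+1}a_t=w_{t+1}-w_t$. Moreover,

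$$W:=\sum_{t=1}^Tw_{t+1}=\frac{(T+2)(T+3)(T+4)-24}3\ge\frac{Tw_{T+1}}3.$$

Since $\rho_t\le d(t-1)$, we also have $\sum_t\rho_t\le3\tau/2$. Therefore,

$$\sum_{t=1}^T\frac{w_{t+1}}WL_t\le\frac{3\|h\|^2}{2\eta T}+A+2\sigma\eta+\frac{9\tau}{2T}(2+\|h\|).$$

Use $\|h\|\le(1+\|h\|^2)/2$ and $\tau\le1/(24\eta)$, and take the infimum over $h$. This gives

$$\sum_{t=1}^T\frac{w_{t+1}}WL_t\le4\mathcal D\Big(\frac1{\eta T}\Big)+2\sigma\eta+\frac{12\tau}T.$$

For $t>m$, Proposition 2 gives $E\operatorname{Err}(f_t)\le8L_t+\tau/T$. Finally, $\operatorname{Prob}\{N\le m\}\le3m/T$. Since $\tau\le m$, these estimates prove 3). ∎

## Appendix C

Both lower bounds use the following *refresh chain*. Given a distribution $\nu$ with finite support and an integer $1\le s\le T$, put $p=\min\{1,2/s\}$. On the support of $\nu$, define

$$P(z,\cdot)=(1-p)\delta_z+p\nu,$$

and start the chain from $\nu$. This chain is reversible and has $d(k)\le(1-p)^k$, so $\tau\le s$. When $\nu=\Pi$, we also have $\psi(k)\le2(1-p)^k$, so $\sigma\le2/p-1\le s$.

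The first $T$ states are determined by the refresh times and by independent draws from $\nu$. The law of the refresh times does not depend on $\nu$. The expected number of draws is at most $1+2T/s\le3n$, where throughout this appendix $n=T/s\ge1$.

*Proof of Theorem 2:* We use Assouad's method [20].

*Step 1: The family of distributions.* Let $\mathcal X=\{0,1,\dots,J\}$ and $K(i,j)=\mathbf 1\{i=j\}$. Give the point $0$ mass $1-q$ and label $+1$. Give each $j\ge1$ mass $q/J$, and put $f_\Pi(j)=\mu\omega_j$, where $\omega\in\{-1,1\}^J$ and $0<\mu\le1$. We use the refresh chain with $\nu=\Pi$.

Testing $h=K_0$ and $h=f_c$ in Definition 5 gives

$$\mathcal D(\lambda)\le\frac\lambda2+\frac12\min\{2q\mu,\lambda J\}\le\frac\lambda2+\frac12(2q\mu)^{1-\beta}J^\beta\lambda^\beta.$$

Testing $h=0$ gives $\mathcal D(\lambda)\le1$. Hence $\mathcal D(\lambda)\le\lambda^\beta$ for all $\lambda>0$, provided that

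$$(2q\mu)^{1-\beta}J^\beta\le1.\tag{17}$$

Suppose also that changing one coordinate of $\omega$ changes the law of the sample by at most $1/2$ in total variation. For uniformly random $\omega$, every rule then has $\operatorname{sgn}\hat f(j)\ne\omega_j$ with probability at least $1/4$, for each $j\ge1$. Each such error costs $q\mu/J$. Thus, for some $\omega$,

$$E\operatorname{Err}(\hat f)\ge q\mu/4.\tag{18}$$

*Step 2: The term in $\sigma_0$.* Take

$$s=\sigma_0,\qquad q=\tfrac12,\qquad J=\big\lfloor n^{\frac{1-\beta}{1+\beta}}\big\rfloor,\qquad\mu=\tfrac13\sqrt{J/n}.$$

Then $\sigma\le\sigma_0$ and $\tau\le\sigma_0\le\tau_0$. Since $\mu\le n^{-\beta/(1+\beta)}/3$, condition (17) holds. Conditioning on the refresh times shows that the Kullback–Leibler divergence between neighboring sample laws is at most

$$3n\cdot\frac qJ\cdot\mu\ln\frac{1+\mu}{1-\mu}\le\frac{9n\mu^2}{2J}=\frac12.$$

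By Pinsker's inequality, their total variation distance is at most $1/2$. As $\lfloor u\rfloor\ge u/2$ for $u\ge1$, (18) gives the lower bound $(\sigma_0/T)^{\beta/(1+\beta)}/34$.

*Step 3: The term in $\tau_0$.* Take

$$s=\tau_0,\qquad\mu=1,\qquad J=\lfloor n^{1-\beta}\rfloor,\qquad q=\frac J{6n}.$$

The labels are functions of the inputs, so $\sigma=1$. Since $2q\le n^{-\beta}$, condition (17) holds. Two sample laws that differ in $\omega_j$ can be coupled to agree unless $j$ is visited, which has probability at most $3nq/J=1/2$. Now (18) gives the lower bound $(\tau_0/T)^\beta/48$.

Choosing the construction that corresponds to the larger of the two terms proves the bound. If $\tau_0=1$, then $p=1$ and the samples are i.i.d. ∎

*Proof of Proposition 4:* Take $s=\tau_0$, $J=2\lceil12n\rceil$, and $\epsilon=n^{-\beta/(1+\beta)}/8$. Then $24n\le J\le26n$. Let the inputs follow the refresh chain with $\nu$ uniform on $\{1,\dots,J\}$. At every time, draw an independent label with mean $f_\Pi\equiv1/2$. The resulting chain is reversible, with $\tau\le\tau_0$ and $\sigma=1$.

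For orthonormal vectors $\mathbf e_0,\dots,\mathbf e_J$, put

$$\phi(i)=\tfrac12\big\{(1+(-1)^i\epsilon)\mathbf e_0+\mathbf e_i\big\},\qquad K(i,j)=\langle\phi(i),\phi(j)\rangle.$$

Then $K(i,i)\le1$. The weight vector $2\mathbf e_0$ represents the function $1+(-1)^i\epsilon$. The weight vector $2\mathbf e_0-2\epsilon\sum_{i\ge1}(-1)^i\mathbf e_i$ represents $f_c\equiv1$. Since $2J\epsilon^2\le n^{(1-\beta)/(1+\beta)}$,

$$\mathcal D(\lambda)\le2\lambda+\min\{\epsilon,2\lambda J\epsilon^2\}\le2\lambda+\epsilon^{1-\beta}(2\lambda J\epsilon^2)^\beta\le2\lambda+\lambda^\beta.$$

Together with $\mathcal D(\lambda)\le1$, this gives $\mathcal D(\lambda)\le3\lambda^\beta$.

Let $f$ lie in the span of $K_{x_1},\dots,K_{x_T}$. There is a number $c$ such that $f(i)=c(1+(-1)^i\epsilon)$ at every unvisited $i$. If neither $2j-1$ nor $2j$ is visited, then

$$|f(2j-1)-1|+|f(2j)-1|=2\max\{|c-1|,|c|\epsilon\}\ge\epsilon.$$

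Here $\Gamma(u,x)\ge|u-1|/4$, so each such pair contributes at least $\epsilon/(4J)$ to $\mathcal E(f)-\mathcal E(f_c)$. The expected number of these pairs is at least $J/2-3n\ge3J/8$. The expected infimum is therefore at least $3\epsilon/32\ge n^{-\beta/(1+\beta)}/100$. ∎

## Appendix D

*Proof of Proposition 5:* Condition on $\mathcal F_T$, and write $E_T$ for the conditional expectation. Let $I_j$ be the indicator of $\{\operatorname{sgn}g^{(j)}_{T+1}\ne f_c\}$. Put $\varphi_j=|f_\Pi|I_j$ and $r_j=\int\varphi_j\,d\Pi_X=\operatorname{Err}(g^{(j)}_{T+1})$. The hold-out error rate of candidate $j$, minus that of $f_c$, equals $\hat r_j+S_j$, where

$$\hat r_j=\frac1T\sum_{t=T+1}^{2T}\varphi_j(x_t),\qquad S_j=\frac1T\sum_{t=T+1}^{2T}\xi_tf_c(x_t)I_j(x_t).$$

Expand the squares and condition each cross term on its earlier time. Since $|\xi_t|\le2$, Definition 3 gives

$$E_TS_j^2\le\frac1T\Big(4+4\sum_{k\ge1}\psi(k)\Big)=\frac{4\sigma}T.$$

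Similarly, $|E[\varphi_j(x_{t+k})-r_j\mid\mathcal F_t]|\le d(k)$ and $E_T|\varphi_j(x_t)-r_j|\le2r_j+d(t-T)$. By (3),

$$E_T(\hat r_j-r_j)^2\le\frac{3\tau}{T^2}\Big(2Tr_j+\frac{3\tau}2\Big)\le\frac{6\tau}T\Big(r_j+\frac\tau T\Big).$$

Let $Q=\sum_j(\hat r_j-r_j)^2/(r_j+\tau/T)$. Then $E_TQ\le6M\tau/T$ and $E_T\max_j|S_j|\le2\sqrt{M\sigma/T}$. Moreover, for every $j$,

$$|\hat r_j-r_j|\le\sqrt{Q(r_j+\tau/T)}\le\tfrac12(r_j+\tau/T+Q).$$

The selected candidate minimizes $\hat r_j+S_j$. Hence, for every $j$,

$$\operatorname{Err}(\hat g)\le3r_j+\frac{2\tau}T+2Q+4\max_i|S_i|.$$

By Lemma 1, $1/(6T)\le24\eta_*\le1$, so some $\eta^{(j)}$ lies in $[\eta_*/2,\eta_*]$. Take this $j$, take expectations, and apply Proposition 3. ∎
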